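# The Price of Non-Orthogonal Loadings in Noisy Independent Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation and classification when the data are a linear mixture of $m$ independent factors plus Gaussian noise. For orthonormal loadings, Amato, Antoniadis, Samarov and Tsybakov (2009) obtained a mean integrated squared error of order $\sqrt{\log n}/n$, whatever $m$ and the dimension $d$. We show that, for $d,m\ge2$, this rate does not hold uniformly over loading matrices of full rank, even when the matrix is known. For two factors, the worst-case minimax rate over known matrices is exactly $\sqrt{\log n}\,\log\log n/n$. For five or more factors, the extra factor exceeds every power of $\log\log n$. This second result embeds matching vector codes in the model, and uses factors whose fourth moments are finite but not bounded in $n$. In both results the hard matrices depend on $n$ and have nearly parallel columns. We prove the corresponding bounds for the excess risk of classification on a ball, where the extra factor exceeds every power of $\log n$ if the noise level is a small negative power of $n$. We also show that the factor $\log^{1/4}n$ in the known classification bound for orthonormal loadings is necessary.

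## 1. Introduction

A density obtained by convolution with a Gaussian law on $\mathbb R^d$ can be estimated with mean integrated squared error (MISE) of order $(\log n)^{d/2}/n$. This order is minimax, as shown by Kim (2014) for $d=1$ and by Kim and Guntuboyina (2022) in general. The dimension therefore enters only through the logarithmic factor, and a dimensionality reduction model has to be judged by its effect on that factor.

One such model is noisy independent factor analysis (IFA), due to Attias (1999). Amato, Antoniadis, Samarov and Tsybakov (2009), hereafter AAST, proved that it restores the one-dimensional rate $\sqrt{\log n}/n$. They deduced the bound $(\log n)^{1/4}/\sqrt n$ for the excess risk of plug-in classifiers, leaving a logarithmic gap to the lower bound. Their argument uses both the independence of the factors and the orthonormality of the loadings, which together make the density a product of univariate densities.

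It is natural to expect that independence alone is enough. Whatever the loadings, the characteristic function of the data is a product of $m$ unknown univariate functions and a Gaussian term, and only frequencies up to order $\sqrt{\log n}$ are visible. A count of parameters thus suggests the rate $m\sqrt{\log n}/n$.

In this paper we show that this count is wrong. In Section 2 we find the exact worst-case rate for two factors and known loadings, which is larger by $\log\log n$. For five factors we show that no power of $\log\log n$ is enough. To our knowledge, these are the first MISE lower bounds above the one-dimensional rate for a fixed number of independent factors. The construction of Kim and Guntuboyina does not apply here, since it does not keep the latent coordinates independent. The recent factor model bounds of Chakraborty and Dunson (2026) concern a different regime, with growing ambient dimension.

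Section 3 treats classification and closes the logarithmic gap left by AAST. Section 4 describes the five-factor construction. It uses the set systems of Grolmusz (2000) and the decoding polynomials of the locally decodable codes of Yekhanin (2008) and Efremenko (2012). Such codes have supplied examples in analysis before (Briët, Naor and Regev 2012; Briët and Labib 2021). What is new here is their realization by the distributions of independent factors. All proofs are in the Appendix.

## 2. Density estimation with arbitrary loadings

We observe $n$ independent copies of

$$\mathbf X=A\mathbf S+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_d(0,\sigma^2\mathbf I_d). \tag{1}$$

Here $A$ is a $d\times m$ matrix, $0<\sigma\le1$, and $\mathbf S$ is independent of $\boldsymbol\epsilon$. The components of $\mathbf S$ are independent and centered, and each has a density and a finite fourth moment. Let $\mathcal P(A,\sigma)$ be the set of all resulting densities of $\mathbf X$.

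Fix a Euclidean ball $B$ centered at the origin, and write $\|\cdot\|_{p,B}$ for the norm of $L_p(B)$. The minimax risk is

$$\mathcal R_n(A,\sigma)=\inf_{\hat p}\ \sup_{p\in\mathcal P(A,\sigma)}\mathbb E\|\hat p-p\|_{2,B}^2 .$$

The estimator may depend on $A$ and $\sigma$, so our lower bounds also apply when these are unknown. Throughout, $\sup_A$ is taken over $d\times m$ matrices of rank $\min(d,m)$, and $\log_k$ is the $k$-fold iterated logarithm. The integers $d,m$ are fixed, and all statements are for $n$ large enough.

Proposition 1 of AAST gives $\mathcal R_n(A,\sigma)=O(\sqrt{\log n}/n)$ when $\sigma$ is fixed and the columns of $A$ are orthonormal. It requires no condition on the laws of the factors. Our first result identifies the rate that replaces it for two arbitrary columns.

**Theorem 1.** *Let $m=2$, $d\ge2$, and let $\sigma$ be fixed. Then*

$$\sup_A\mathcal R_n(A,\sigma)\asymp\frac{\sqrt{\log n}\,\log\log n}{n}.$$

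*The upper bound holds for the norm of $L_2(\mathbb R^d)$ and for arbitrary laws of the factors. The lower bound holds for every $m\ge2$, and needs only factor densities between $b/2$ and $3b/2$, where $b$ is a fixed density with a finite fourth moment.*

In view of Theorem 1, one might guess that each further factor costs at most another power of $\log\log n$. This is false.

**Theorem 2.** *Let $d\ge2$, let $r\ge2$ be an integer, let $m\ge2^r+1$, and let $\sigma$ be fixed. There is $c>0$ such that*

$$\sup_A\mathcal R_n(A,\sigma)\ge\frac{\sqrt{\log n}}{n}\exp\left\{c\,\frac{(\log_3n)^r}{(\log_4n)^{r-1}}\right\}.$$

*In particular, for $m\ge5$ the left side is not $O\big(\sqrt{\log n}\,(\log\log n)^k/n\big)$ for any $k$.*

**Remarks.**

1. Both theorems cover the case $m<d$ considered by AAST, with linearly independent columns. The columns can be given unit length by rescaling the factors.

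2. The hard matrices depend on $n$, so it is uniformity in $A$ that fails. In Theorem 1 the degeneracy is mild: the angle between the two columns is of order $(\log n)^{-3/4}$.

3. In Theorem 2 the variance of one factor grows with $n$. Such factors are allowed in Proposition 1 of AAST, where they do no harm.

## 3. Application to nonparametric classification

Consider two classes with prior probabilities $1/2$ and densities $f_+,f_-\in\mathcal P(A,\sigma)$, with $n$ training observations from each. Following AAST, we measure the error of a classifier $T:\mathbb R^d\to\{-1,1\}$ by

$$R_B(T)=\frac12\int_B\big(f_+I\{T=-1\}+f_-I\{T=1\}\big).$$

Let $\mathcal E_n(A,\sigma)$ be the minimax value of the excess risk $\mathbb ER_B(\hat T)-\min_TR_B(T)$. The excess risk of a plug-in rule is at most the average $L_1(B)$ risk of its two density estimators (AAST, Proposition 2). Hence

$$\mathcal E_n(A,\sigma)\le\inf_{\hat p}\sup_{p\in\mathcal P(A,\sigma)}\mathbb E\|\hat p-p\|_{1,B}\le\big(|B|\,\mathcal R_n(A,\sigma)\big)^{1/2}. \tag{2}$$

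We prove all our lower bounds for $\mathcal E_n$ and transfer them to $\mathcal R_n$ by (2).

We now let the noise level depend on $n$. Assume that

$$n^{-1/(60m)}\le\sigma\le1,\qquad\text{and put}\quad K=\sigma^{-1}\sqrt{\log n}. \tag{3}$$

The orthonormal case provides the benchmark.

**Proposition 1.** *If (3) holds and the columns of $A$ are orthonormal, then $\mathcal E_n(A,\sigma)\asymp\sqrt{K/n}$.*

For fixed $\sigma$, this shows that the rate $(\log n)^{1/4}/\sqrt n$ of AAST is exact. By (2), so is their rate for the MISE on a ball.

**Theorem 3.** *Let $d\ge2$.*

*(a) If $m=2$ and $\sigma$ is fixed, then*

$$\sup_A\mathcal E_n(A,\sigma)\asymp\frac{(\log n)^{1/4}(\log\log n)^{1/2}}{\sqrt n}.$$

*(b) If $r\ge2$ is an integer, $m\ge2^r+1$ and (3) holds, then for some $c>0$*

$$\sup_A\mathcal E_n(A,\sigma)\ge\sqrt{\frac Kn}\,\exp\left\{c\,\frac{(\log_2K)^r}{(\log_3K)^{r-1}}\right\}.$$

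For example, take $m=5$ and $\sigma=n^{-1/300}$. Then the worst-case excess risk exceeds the orthonormal one by at least the factor $\exp\{c(\log\log n)^2/\log_3n\}$, which outgrows every power of $\log n$.

## 4. The construction

Fix integers $M,q\ge2$. We call $v_1,\dots,v_J\in\{0,1\}^h$ an *$(M,q)$-matching family* if there is a set $\mathcal S$ of $q-1$ nonzero residues modulo $M$ such that

$$\langle v_i,v_i\rangle\equiv0\pmod M,\qquad \langle v_i,v_j\rangle\bmod M\in\mathcal S\quad(i\ne j).$$

Write $\mathrm i=\sqrt{-1}$. The decoding polynomial of the family is

$$P(z)=\prod_{a\in\mathcal S}\frac{z-e^{2\pi\mathrm ia/M}}{1-e^{2\pi\mathrm ia/M}}=\sum_{k=0}^{q-1}c_kz^k .$$

It has at most $q$ terms, and

$$P\big(e^{2\pi\mathrm i\langle v_i,v_j\rangle/M}\big)=I\{i=j\}. \tag{4}$$

We use the following theorem of Grolmusz (2000), in the form applied by Efremenko (2012). *If $M$ is a product of $r\ge2$ distinct primes, there is $c>0$ such that, for all large $h$, the cube $\{0,1\}^h$ contains an $(M,2^r)$-matching family of size*

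$$J\ge\exp\{c(\log h)^r/(\log\log h)^{r-1}\}. \tag{5}$$

The next proposition says that a family of size $J$ multiplies the effective number of parameters by $J$.

**Proposition 2.** *Let $d\ge2$ and $m\ge q+1$, and assume (3). Suppose that for each $n$ there is an $(M,q)$-matching family of size $J=J_n\to\infty$ in $\{0,1\}^h$, $h=h_n$, with*

$$10\sqrt m\,(2MhJ^2)^{2h+1}\le K. \tag{6}$$

*Then $\sup_A\mathcal E_n(A,\sigma)\ge c\sqrt{JK/n}$, where $c>0$ depends only on $M,m,d$ and $B$.*

Informally, the construction works as follows. We place one vertical and $q$ nearly horizontal loadings in the plane. The baseline density contains $J$ faint wave packets, far apart along the horizontal axis. The vertical frequency of packet $i$ encodes $v_i$.

A small perturbation far in the tail of a horizontal factor creates a translated copy of this array. We choose the translation that brings packet $j$ to the origin, where the density is large and a change is hard to detect. The other packets land where the density is small, and they would reveal the perturbation.

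To remove them, we perturb all $q$ horizontal factors, with weights $c_k$. The $q$ copies have slightly different vertical shifts, and their sum multiplies packet $i$ by approximately the left side of (4). Only packet $j$ survives. This can be done separately for each $j$, and in each of about $K$ horizontal frequency bands.

## 5. Conclusions

The rates of AAST are exact for orthonormal loadings, and they cannot be extended uniformly to all loadings of full rank. For two factors and a known matrix, the worst-case MISE increases by exactly $\log\log n$. With more factors it increases at least by the size of any matching family that satisfies the conditions of Proposition 2.

We have no matching upper bound for $m\ge3$. We also do not know whether Theorem 2 holds under a uniform bound on the moments of the factors, or whether the upper bound of Theorem 1 can be attained when $A$ is unknown.

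## APPENDIX: PROOFS

**Preliminaries.** The letters $c,C$ denote positive constants that do not depend on $n$. For a function $G$ on $\mathbb R^k$, put $\check G(x)=(2\pi)^{-k}\int e^{-\mathrm iu^Tx}G(u)\,du$. Fix a nonzero smooth function $w\ge0$ supported in $[-1,1]$.

Let $b$ be the density proportional to $\int_{x-1}^{x+1}t^{-6}\sin^6(t/6)\,dt$. It is even, $b(x)\asymp(1+|x|)^{-6}$, and its characteristic function $\varphi_b$ vanishes outside $[-1,1]$. We use three elementary facts.

**(F1)** If $G$ is smooth on $\mathbb R^k$, with compact support of measure $V$, then integration by parts gives $|\check G(x)|\le CV\|G\|_{C^{6k}}\prod_{a=1}^kb(x_a)$.

**(F2)** Let $\psi$ be smooth and supported in $[2,K]$, with $K\|\psi\|_{C^6}\to0$. By (F1), eventually $|2\operatorname{Re}\check\psi|\le b/4$. Then $b+2\operatorname{Re}\check\psi$ is a density with characteristic function $\varphi_b(t)+\psi(t)+\overline{\psi(-t)}$. Its first four moments are those of $b$.

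**(F3)** Let $W$ be a fixed bounded, nonzero, real-analytic function with complex values. Then $\int_B|\operatorname{Re}(e^{-\mathrm i\omega^Tx}W(x))|\,dx\ge c$ for large $|\omega|$. Indeed, the integrand is bounded, and by the Riemann–Lebesgue lemma the integral of its square tends to $\frac12\int_B|W|^2>0$.

All the lower bounds rest on the following variant of the methods of Assouad and Fano. Let $\Theta$ be the set of $N\times L$ arrays in which every row has exactly one nonzero entry, equal to $\pm1$. Write $d_H$ for the Hellinger distance.

**Lemma 1.** *Let $f_0$ be a density and let $g_{lj}$, $l\le N$, $j\le L$, be real functions with integral zero. All of these may depend on $n$. Assume that, for a constant $C_0$,*

*(i) $|g_{lj}|\le C_0f_0$;*

*(ii) $\|\sum z_{lj}g_{lj}\|_2^2\le C_0\sum z_{lj}^2$ for all real $z_{lj}$;*

*(iii) $\|g_{lj}\|_{1,B}\ge1/C_0$.*

*There are $\alpha\in(0,1)$ and $c>0$, depending only on $C_0$ and $B$, with the following property. Put*

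$$\delta=\alpha\sqrt{\log(1+L)/n},\qquad f_\theta=f_0+\delta\sum_{l,j}\theta_{lj}g_{lj}.$$

*Suppose that $N\delta\to0$ and that $p_\theta$ are densities with $\max_\theta d_H^2(p_\theta,f_\theta)=o(1/n)$. Let the class densities be $(p_\theta,p_{-\theta})$, with $\theta$ uniform on $\Theta$. Then every classifier, possibly randomized, has average excess risk at least $c\sqrt{N\log(1+L)/n}$.*

**Proof of Lemma 1.** By (i), $f_\theta$ is eventually a density between $f_0/2$ and $2f_0$. Suppose first that the class densities are $(f_\theta,f_{-\theta})$, and put $\Delta_\theta=\sum\theta_{lj}g_{lj}$. The excess error of a rule $T$ equals

$$\frac\delta2\int_B\big(|\Delta_\theta|-T\Delta_\theta\big). \tag{A.1}$$

Condition on the positions $j(l)$ of the nonzero entries. The inequalities of Khintchine and Minkowski, with (iii), give

$$\mathbb E\int_B|\Delta_\theta|\ge\frac1{\sqrt2}\,\mathbb E\int_B\Big(\sum_lg_{l,j(l)}^2\Big)^{1/2}\ge\frac{\sqrt N}{\sqrt2\,C_0}. \tag{A.2}$$

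Let $\mathcal D$ be the training data and $\theta_l$ the $l$th row of $\theta$. By (ii),

$$\mathbb E\int_B\hat T\Delta_\theta\le\mathbb E\|\mathbb E(\Delta_\theta|\mathcal D)\|_{1,B}\le\Big(C_0|B|\sum_l\mathbb E\|\mathbb E(\theta_l|\mathcal D)\|^2\Big)^{1/2}. \tag{A.3}$$

For $u=1/(2L)$ and $0\le p\le1$, Taylor's formula yields

$$p\log\frac pu-p+u=(p-u)^2\int_0^1\frac{(1-t)\,dt}{u+t(p-u)}\ge\frac{(p-u)^2}2\log(1+L).$$

Sum this over the $2L$ posterior probabilities of $\theta_l$. With $\mathcal I$ denoting mutual information, we obtain

$$\mathbb E\|\mathbb E(\theta_l|\mathcal D)\|^2\le\frac{4\,\mathcal I(\theta_l;\mathcal D)}{\log(1+L)}.$$

The rows are independent and centered, so by (i)

$$\sum_l\mathcal I(\theta_l;\mathcal D)\le\mathcal I(\theta;\mathcal D)\le2n\delta^2\,\mathbb E\int\frac{\Delta_\theta^2}{f_0}\le2n\delta^2NC_0^2 .$$

Thus (A.3) is at most $\alpha(8C_0^3|B|N)^{1/2}$. For small $\alpha$ this is less than half of the right side of (A.2), and the mean of (A.1) is at least $c\delta\sqrt N$.

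Now replace $f_{\pm\theta}$ by $p_{\pm\theta}$. The excess error of any fixed rule changes by $o(n^{-1/2})$. The law of $\mathcal D$ changes by $o(1)$ in total variation, while (A.1) never exceeds $C\delta\sqrt N$, by (ii). The bound therefore persists. $\square$

**Adding coordinates and factors.** We apply Lemma 1 in dimension $k=1$ or $2$. To pass to dimension $d$, append independent coordinates whose law does not depend on the class or on $\theta$ and whose second moments are bounded. The ball $B$ contains the product of the centered balls of half its radius in $\mathbb R^k$ and $\mathbb R^{d-k}$. The appended coordinates will be pure noise, or noise plus a variable with density $b$. Since $\sigma\le1$, they fall in the second ball with probability at least $c$. They act only as a randomization, so the lower bound is preserved up to a constant.

To increase $m$, append zero columns to $A$, with factors of density $b$. For fixed $n$, the finitely many densities $p_\theta$ depend continuously on $A$ in $L_1$. Hence the average excess risk is continuous in $A$, uniformly over classifiers. We may therefore replace $A$ by a nearby matrix of full rank, losing at most half of the bound.

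**Proof of Proposition 1.** After a rotation, the columns of $A$ are coordinate vectors and the coordinates of $\mathbf X$ are independent.

For the upper bound, let $B\subset[-R,R]^d$. Estimate each marginal density by inverting the empirical characteristic function on $[-K,K]$. The MISE is at most

$$\frac K{\pi n}+\frac1{2\pi}\int_{|t|>K}e^{-\sigma^2t^2}dt\le\frac{CK}n .$$

Project each estimator, in $L_2[-R,R]$, onto the closed convex set of nonnegative functions with integral at most one. This does not increase its error on $[-R,R]$. The $L_1(B)$ error of the product is at most the sum of the marginal $L_1[-R,R]$ errors. Now apply (2).

For the lower bound it suffices to take $d=m=1$. Let $N=\lfloor K/15\rfloor$, $L=1$, and

$$\psi(t)=\delta e^{\sigma^2t^2/2}\sum_{N<l\le2N}\theta_l\,w(t-3l).$$

This function is supported in $[2,K/2]$ and $\|\psi\|_{C^6}\le Cn^{-3/8}K^6$, so (F2) applies. The resulting density of $X$ is exactly $f_\theta$, where $f_0\ge cb$ is the convolution of $b$ with the noise and $g_l(x)=2\operatorname{Re}\{e^{-3\mathrm ilx}\check w(x)\}$. Conditions (i), (ii) and (iii) follow from (F1), Plancherel's theorem and (F3). $\square$

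**Proof of the lower bounds in Theorems 1 and 3(a).** By rescaling and by the reductions above, we may take $\sigma=1$ and $d=m=2$. Put

$$\tau=(\log n)^{3/4},\qquad L=\lfloor(\log n)^{1/5}\rfloor,\qquad N=\lfloor K/50\rfloor,$$

and let the columns of $A$ be $(1,0)^T$ and $(1,1/\tau)^T$. Index the rows of $\theta$ by $N<l\le2N$, and let $j(l)$ be the position of the nonzero entry in row $l$. Fix a smooth $\tilde w$ supported in $[-3,3]$ and equal to 1 on $[-2,2]$. Define

$$\psi_1(t)=\sqrt\delta\,e^{t^2/2}\sum_l\theta_{l,j(l)}\,e^{-j(l)^2/2}\,w(t-10l)\,e^{-\tau j(l)(t-10l)},$$

$$\psi_2(t)=\sqrt\delta\sum_l\tilde w(t-10l)\,e^{\tau j(l)(t-10l)}.$$

Both are supported in $[2,K/2]$. Since $\tau L=o(\log n)$, their $C^6$ norms are at most $n^{-1/8+o(1)}$. By (F2) they define factor densities between $b/2$ and $3b/2$, with characteristic functions $\varphi_1,\varphi_2$. Let $p_\theta$ be the resulting density of $\mathbf X$, and let $f_0$ be the density obtained when both factors have density $b$.

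The Fourier transform of $p_\theta$ is $\varphi_1(u_1)\varphi_2(u_1+u_2/\tau)e^{-|u|^2/2}$. Consider the strip $|u_2|\le\tau$. There it agrees with the transform of $f_0$ if $|u_1|\le1$. If $|u_1-10l|\le1$, it equals

$$\delta\,\theta_{l,j(l)}\,w(u_1-10l)\,e^{-(u_2-j(l))^2/2},$$

and it vanishes for all other $u_1>0$. By Hermitian symmetry, it agrees throughout the strip with the transform of $f_\theta$, where

$$g_{lj}(x)=2\operatorname{Re}\big\{e^{-\mathrm i(10lx_1+jx_2)}\,\check w(x_1)\,\phi(x_2)\big\}$$

and $\phi$ is the standard normal density.

We check the conditions of Lemma 1. In the convolution defining $f_0$, restrict the second factor to $[-1,1]$. Since $\phi(x_2-t)+\phi(x_2+t)\ge\phi(x_2)$ for $|t|\le1$, we get $f_0(x)\ge cb(x_1)\phi(x_2)$. This gives (i). Condition (ii) follows from Plancherel's theorem, because different $l$ have disjoint frequency supports and the matrix $(e^{-(j-j')^2/4})$ has bounded row sums. Condition (iii) follows from (F3).

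Outside the strip, the transforms of $p_\theta$ and $f_\theta$ are bounded by $Ce^{-(|u_2|-L)^2/2}I\{|u_1|\le K\}$. As $\tau^2/\log n\to\infty$, this gives $\|p_\theta-f_\theta\|_\infty=O(n^{-6})$. Both densities have bounded second moments. Splitting the integral at $|x|=n^{3/2}$, we obtain

$$d_H^2(p_\theta,f_\theta)\le\|p_\theta-f_\theta\|_1=O(n^{-3}).$$

Lemma 1 and (2) now give both lower bounds, since $N\log(1+L)\asymp\sqrt{\log n}\,\log\log n$. $\square$

**Proof of the upper bounds in Theorems 1 and 3(a).** By (2) it suffices to bound the MISE. The component of $\mathbf X$ orthogonal to the range of $A$ is an independent Gaussian vector of known law. We may thus take $d=2$ and $\sigma=1$. No constant below depends on $A$.

*Step 1: the estimator.* Let $U$ be obtained from $A^{-1}$ by normalizing its rows, with signs chosen so that their inner product is $-\kappa$, where $0\le\kappa<1$. The characteristic function of $\mathbf Z=U\mathbf X$ has the form

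$$\varphi(s,t)=\varphi_1(s)\varphi_2(t)e^{-Q(s,t)/2},\qquad Q(s,t)=s^2+t^2-2\kappa st, \tag{A.4}$$

where $\varphi_1,\varphi_2$ are characteristic functions. Passing from densities of $\mathbf Z$ back to densities of $\mathbf X$ multiplies squared $L_2$ distances by $|\det U|=\sqrt{1-\kappa^2}$. It is therefore enough to find $\hat\varphi$ with

$$\mathbb E\|\hat\varphi-\varphi\|_2^2\le\frac{CK\log K}{n\sqrt{1-\kappa}}. \tag{A.5}$$

Put $\ell=\lceil\min(K,\kappa^{-1/2})\rceil$. Then $\kappa\ell^2\le4$, and either $\ell\ge K$ or $\kappa\ell^2\ge1$. Partition the plane into the tiles

$$\Gamma_{ij}=[i\ell,(i+1)\ell)\times[j\ell,(j+1)\ell).$$

Let $\Omega$ be the union of the tiles that meet $\{Q\le K^2\}$. Note that $Q=\frac{1-\kappa}2(s+t)^2+\frac{1+\kappa}2(s-t)^2$. Hence the tiles of $\Omega$ occupy at most $CK/(\ell\sqrt{1-\kappa})$ antidiagonals $i+j=k$, with at most $CK/\ell$ tiles on each. Also,

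$$\int_{\Omega^c}|\varphi|^2\le\int_{Q>K^2}e^{-Q}=\frac\pi{n\sqrt{1-\kappa^2}}. \tag{A.6}$$

Let $\varphi^{(n)}$ be the empirical characteristic function of $\mathbf Z$, and put $e_n=\varphi^{(n)}-\varphi$. From a countable $L_2$-dense subset of the functions (A.4), choose $\hat\varphi$ minimizing $\|\hat\varphi-\varphi^{(n)}I_\Omega\|_2^2$ to within $1/n$. Then $F=\hat\varphi-\varphi$ satisfies

$$\|F\|_2^2\le2\Big|\int_\Omega F\bar e_n\Big|+2\|F\|_2\|\varphi I_{\Omega^c}\|_2+\frac1n. \tag{A.7}$$

The only property of $F$ that we use is that the kernel $F(s,t)e^{-\kappa st}$ has rank at most two.

*Step 2: few tiles on each antidiagonal matter.* Let $F_{ij}$ be the norm of $F$ in $L_2(\Gamma_{ij})$, and put $\mu_k=\sup_{i,j}F_{ij}e^{-|i+j-k|}$. Bounding the supremum of the squares by their sum gives $\sum_k\mu_k^2\le C\|F\|_2^2$. We claim that

$$\sum_{i:\ \Gamma_{i,k-i}\subset\Omega}F_{i,k-i}\le C\mu_k. \tag{A.8}$$

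If $\ell\ge K$, the sum has a bounded number of terms and the claim is clear. Suppose therefore that $1\le\kappa\ell^2\le4$.

Take integers $i_1,i_2,i_3$ at mutual distances at least $R\ge1$, and points $(s_a,t_a)\in\Gamma_{i_a,k-i_a}$. The $3\times3$ matrix with entries $F(s_a,t_{a'})e^{-\kappa s_at_{a'}}$ is singular. Expanding its determinant gives

$$\prod_a|F(s_a,t_a)|\le\sum_{\pi\ne\mathrm{id}}\exp\Big\{\kappa\sum_as_a(t_a-t_{\pi(a)})\Big\}\prod_a|F(s_a,t_{\pi(a)})|. \tag{A.9}$$

Write $t_a=k\ell-s_a+r_a$, where $0\le r_a<2\ell$. Then

$$\sum_as_a(t_a-t_{\pi(a)})=-\frac12\sum_a(s_a-s_{\pi(a)})^2+\sum_ar_{\pi(a)}(s_{\pi(a)}-s_a).$$

With $z_a=|s_a-s_{\pi(a)}|/\ell\ge|i_a-i_{\pi(a)}|-1$, the exponent in (A.9) is therefore at most

$$\sum_a(-z_a^2/2+8z_a)\le C-2\sum_a|i_a-i_{\pi(a)}|.$$

Take $L_2$ norms in the six variables in (A.9), and use $F_{i_a,k-i_{\pi(a)}}\le\mu_ke^{|i_a-i_{\pi(a)}|}$. Every $\pi\ne\mathrm{id}$ moves at least two indices, so

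$$\prod_aF_{i_a,k-i_a}\le Ce^{-2R}\mu_k^3 .$$

Any $2R+1$ distinct integers contain three at mutual distances at least $R$. Consequently, the $(2R+1)$th largest term in (A.8) is at most $Ce^{-2R/3}\mu_k$. Summing over $R$ proves the claim.

*Step 3: a single tile.* For $v\in[0,1)^2$, let $F_v$ and $E_{ij,v}$ be the $\ell\times\ell$ matrices of the values of $F$ and $e_n$ on $\Gamma_{ij}\cap(v+\mathbb Z^2)$. On this tile put $s'=s/\ell-i$ and $t'=t/\ell-j$, both in $[0,1)$. Then

$$F=F^\circ e^{\kappa\ell^2s't'}=\sum_{p\ge0}\frac{(\kappa\ell^2)^p}{p!}\,F^\circ\,(s't')^p,$$

where $F^\circ$ has rank at most two and $|F^\circ|\le|F|$. Each kernel $F^\circ(s't')^p$ has the same two properties. So the nuclear norm of $F_v$ is at most $\sqrt2e^4$ times its Frobenius norm. By duality with the operator norm, and the Cauchy–Schwarz inequality in $v$,

$$\Big|\int_{\Gamma_{ij}}F\bar e_n\Big|\le CF_{ij}\Big(\int_{[0,1)^2}\|E_{ij,v}\|_{\rm op}^2\,dv\Big)^{1/2}.$$

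Together with (A.8), this gives

$$\Big|\int_\Omega F\bar e_n\Big|\le C\|F\|_2W,\qquad W^2=\sum_k\int_{[0,1)^2}\max_{i:\ \Gamma_{i,k-i}\subset\Omega}\|E_{i,k-i,v}\|_{\rm op}^2\,dv, \tag{A.10}$$

where the sum runs over the occupied antidiagonals.

*Step 4: the stochastic term.* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $V_a$ be independent centered $\ell\times\ell$ matrices with $\|V_a\|_{\rm op}\le R_0$, and suppose that $\sum\mathbb EV_aV_a^*$ and $\sum\mathbb EV_a^*V_a$ have norms at most $\nu$. Then

$$\mathbb P\Big(\big\|\textstyle\sum_aV_a\big\|_{\rm op}\ge x\Big)\le2\ell\exp\Big\{-\dfrac{x^2/2}{\nu+R_0x/3}\Big\}.$$

The matrix $nE_{ij,v}$ is a sum of $n$ centered independent copies of $\mathbf y\mathbf z^T$. Here $\mathbf y=(e^{\mathrm isZ_1})_s$ and $\mathbf z=(e^{\mathrm itZ_2})_t$, with $s$ and $t$ each running over $\ell$ points at unit spacing. We may take $R_0=2\ell$. By (A.4), the entries of $\mathbb E\mathbf y\mathbf y^*$ are bounded by $e^{-(s-\tilde s)^2/2}$, so its norm is at most 3. The same holds for $\mathbf z$, and we may take $\nu=3n\ell$.

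Take a union bound over the at most $CK$ tiles of an antidiagonal and integrate the tail. The expectation of each maximum in (A.10) is then at most

$$C\Big(\frac{\ell\log K}n+\frac{\ell^2\log^2K}{n^2}\Big)\le\frac{C\ell\log K}n .$$

Multiplying by the number of antidiagonals gives $\mathbb EW^2\le CK\log K/(n\sqrt{1-\kappa})$. Now (A.6), (A.7) and (A.10) imply (A.5). $\square$

**Proof of Proposition 2.** We may take $d=2$ and $m=q+1$. Put $K_1=K/(2\sqrt m)$, so that $e^{\sigma^2K_1^2/2}=n^{1/(8m)}$.

*Step 1: encoding vectors as frequencies.* Let

$$H=2MhJ^2,\qquad Y=H^{2h+1},\qquad\gamma=\frac\pi M,\qquad y_i=\sum_{a=1}^hv_{ia}\big(H^a+H^{2h+1-a}\big).$$

By (6), $5Y\le K_1$. The $y_i$ are distinct multiples of $H$ in $[0,2Y/H]$.

Expand $y_iy_j$ as a polynomial in $H$. All coefficients lie in $[0,2h]$, and the coefficient of $H^{2h+1}$ is $2\langle v_i,v_j\rangle$. The higher powers contribute a multiple of $H$, and hence of $2M$, to $y_iy_j/Y$. The lower powers contribute at most $4h/H$. Thus

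$$\frac{\gamma y_iy_j}Y=\frac{2\pi\langle v_i,v_j\rangle}M+O(J^{-2})\pmod{2\pi}. \tag{A.11}$$

*Step 2: loadings and factors.* Number the columns of $A$ from $0$ to $q$, and set

$$\mathbf a_k=(1,k/Y)^T\quad(0\le k<q),\qquad\mathbf a_q=(0,1)^T.$$

Let $D=20q$ and $N_0=\lfloor K_1/(3D)\rfloor$. We apply Lemma 1 with $L=1$ and $N=N_0J$. Its rows are indexed by the pairs $(l,j)$ with $N_0<l\le2N_0$ and $j\le J$, so that the $\theta_{lj}$ are independent signs. Put

$$\rho=n^{-1/(4m)},\qquad\lambda=\delta\rho^{-m}\le n^{-1/4}.$$

Define the windows

$$w_0(t)=w(t)e^{\mathrm i\gamma Yt^2/2},\qquad w_1(t)=w(t)e^{-\mathrm i\gamma Yt^2/2},\qquad w_k=w\quad(2\le k<q).$$

With $c_k$ the coefficients of the decoding polynomial, put

$$\chi_k(t)=\rho\sum_lw_k(t-Dl-4k)\Big\{1+\lambda c_k\sum_j\theta_{lj}\,e^{\mathrm i\gamma y_j(t-Dl-4k)}\Big\}.$$

Finally, set $\psi_0(t)=e^{\sigma^2t^2/2}\chi_0(t)$, set $\psi_k=\chi_k$ for $1\le k<q$, and set

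$$\psi_q(t)=\rho\,e^{\sigma^2t^2/2}\,e^{\mathrm i\gamma(t-4Y)^2/(2Y)}\sum_iw(t-4Y-y_i).$$

All the $\psi_k$ are supported in $[2,K_1]$. We have $\lambda J\le1$, and each differentiation costs at most a factor $CK$. By (3),

$$K\|\psi_k\|_{C^6}\le CK^7n^{-1/(8m)}\to0 .$$

For $k\ge1$, give factor $k$ the density $b+2\operatorname{Re}\check\psi_k$, as in (F2). Give factor 0 the density $b^*+2\operatorname{Re}\check\psi_0$, where

$$b^*(x)=\frac12b(x)+\frac1{2J^2}\sum_{i,j}b\big(x-\gamma(y_j-y_i)\big).$$

The density $b^*$ is even and at least $b/2$, and its characteristic function vanishes outside $[-1,1]$. So factor 0 is centered, has a finite fourth moment, and has density at least $b^*/2$.

Let $p_\theta$ be the resulting density of $\mathbf X$, and let $f_0$ be the density obtained with $\lambda=0$. We can write $\mathbf X=(S_0,S_q)^T+\mathbf V$, where $\mathbf V$ is independent of $(S_0,S_q)$ and has bounded second moment. Bounded translations change $b$ and $b^*$ by at most constant factors. Therefore

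$$f_0(x)\ge c\,b^*(x_1)\,b(x_2). \tag{A.12}$$

*Step 3: the characteristic function.* The Fourier transform of $p_\theta$ is $e^{-\sigma^2|u|^2/2}\prod_{k=0}^q\varphi_k(\mathbf a_k^Tu)$, where $\varphi_k$ is the characteristic function of factor $k$. Suppose that it is nonzero at $u$.

The support of $\varphi_q$ forces $|u_2|\le5Y$, so $|\mathbf a_k^Tu-u_1|\le5q$ for $k<q$. The support of $\varphi_0$ forces $|u_1-Dl|\le1$ for an integer $l$. For $k<q$, the support of $\varphi_k$ lies within distance $4q$ of $D\mathbb Z$. Since $D=20q$, all these $\varphi_k$ are evaluated in the band with the same index $l$.

If $l=0$, the product does not depend on $\lambda$ or $\theta$. The case $l<0$ follows from the case $l>0$ by Hermitian symmetry. For $l>0$, put

$$\xi=u_1-Dl,\qquad\eta=u_2-4Y,\qquad t_k=\mathbf a_k^Tu-Dl-4k=\xi+k\eta/Y .$$

Since $|t_0|,|t_1|\le1$, we have $|\eta|\le2Y$. Hence $u_2\ge2Y$ and $\varphi_q(u_2)=\psi_q(u_2)$. The Gaussian terms cancel, and the quadratic phases add up to

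$$\frac{\gamma Y}2(t_0^2-t_1^2)+\frac{\gamma\eta^2}{2Y}=-\gamma\xi\eta .$$

So in band $l$ the transform of $p_\theta$ is exactly

$$\rho^m e^{-\mathrm i\gamma\xi\eta}\Big(\sum_iw(\eta-y_i)\Big)\prod_{k<q}w(t_k)\Big\{1+\lambda c_k\sum_j\theta_{lj}e^{\mathrm i\gamma y_jt_k}\Big\}. \tag{A.13}$$

*Step 4: decoding.* We have

$$\sum_kc_ke^{\mathrm i\gamma y_jt_k}=e^{\mathrm i\gamma y_j\xi}P\big(e^{\mathrm i\gamma y_j\eta/Y}\big).$$

The part of (A.13) that is linear in $\lambda$ therefore equals

$$\delta\sum_j\theta_{lj}\sum_ie^{\mathrm i\gamma(y_j-y_i)\xi}\,G_{ij}(\xi,\eta-y_i),$$

where

$$G_{ij}(\xi,\zeta)=e^{-\mathrm i\gamma\xi\zeta}\,w(\zeta)\,P\big(e^{\mathrm i\gamma y_j(y_i+\zeta)/Y}\big)\prod_{k<q}w\Big(\xi+\frac{k(y_i+\zeta)}Y\Big).$$

Let $G(\xi,\zeta)=e^{-\mathrm i\gamma\xi\zeta}w(\zeta)w(\xi)^q$, which does not depend on $n$. The functions $G$ and $G_{ij}$ are supported in $[-1,1]^2$. From (4), (A.11) and $(y_i+1)/Y\le3/H$, we get

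$$\|G_{ij}-I\{i=j\}G\|_{C^{12}}\le CJ^{-2}. \tag{A.14}$$

Inverting the Fourier transform, we see that the terms of $p_\theta$ of degree at most one in $\lambda$ add up to $f_\theta=f_0+\delta\sum\theta_{lj}g_{lj}$, where

$$g_{lj}(x)=2\operatorname{Re}\sum_ie^{-\mathrm i\{Dlx_1+(4Y+y_i)x_2\}}\,\check G_{ij}\big(x_1-\gamma(y_j-y_i),\,x_2\big).$$

These functions have integral zero, since their transforms vanish at the origin.

*Step 5: the conditions of Lemma 1.* By (F1) and (A.14),

$$|g_{lj}(x)|\le C\Big\{b(x_1)+J^{-2}\sum_ib\big(x_1-\gamma(y_j-y_i)\big)\Big\}b(x_2)\le Cb^*(x_1)b(x_2).$$

With (A.12), this gives (i).

Next, put $g^\circ_{lj}(x)=2\operatorname{Re}\{e^{-\mathrm i\{Dlx_1+(4Y+y_j)x_2\}}\check G(x)\}$. These functions have bounded $L_2$ norms and disjoint frequency supports. By (A.14), $\|g_{lj}-g_{lj}^\circ\|_2\le C/J$. So for each $l$,

$$\Big\|\sum_jz_{lj}g_{lj}\Big\|_2\le C\Big(\sum_jz_{lj}^2\Big)^{1/2}+\frac CJ\sum_j|z_{lj}|\le C\Big(\sum_jz_{lj}^2\Big)^{1/2}.$$

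The sums for different $l$ are orthogonal, which gives (ii). Condition (iii) follows from (F3) applied to $g^\circ_{lj}$, since $J\to\infty$ and $N_0\to\infty$. The constant $C_0$ does not depend on $\alpha$, because $f_0$ and $g_{lj}$ do not involve $\delta$. Also, $N\delta\le K^2n^{-1/2}\to0$.

It remains to compare $p_\theta$ with $f_\theta$. The terms of (A.13) of degree at least two in $\lambda$ have $C^{12}$ norm at most $C\rho^m(\lambda J)^2K^{12}$. Over all bands, their support has area at most $CK^2$. Using (F1), (A.12), $J\le K$ and (3) with $m\ge3$, we obtain

$$|p_\theta-f_\theta|\le Cn^{-3/4}K^{16}f_0\le n^{-3/5}f_0 .$$

Hence $d_H^2(p_\theta,f_\theta)\le\int(p_\theta-f_\theta)^2/f_\theta\le2n^{-6/5}$. Lemma 1 gives the lower bound $c\sqrt{N_0J/n}$, and $N_0\asymp K$. $\square$

**Proof of Theorems 2 and 3(b).** Let $M$ be the product of the first $r$ primes, $q=2^r$ and $h=\lfloor(\log K)^{1/3}\rfloor$. Take a matching family satisfying (5). Since $J\le2^h$, the logarithm of the left side of (6) is $O(h^2)=o(\log K)$. So Proposition 2 applies, with

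$$J\ge\exp\{c(\log_2K)^r/(\log_3K)^{r-1}\}.$$

After decreasing $c$, this proves Theorem 3(b). For fixed $\sigma$ we have $\log_2K\sim\log_3n$ and $\log_3K\sim\log_4n$, and Theorem 2 follows from (2). $\square$
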